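# Low-Rank Compression Is as Hard as Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank compressors shorten the messages of distributed Muon, but they spend a dense matrix product on every message. AdaSC-Muon avoids a factorization at each step by reusing shared bases, yet the products remain. We show that no message format removes this cost. Any randomized lossy compressor whose spectral error is comparable to that of the best rank-$r$ approximation, and which sends at most a small constant number of bits per entry, can be used as a black box to multiply $n\times r$ by $r\times n$ matrices. Its running time therefore has at least the exponent of that product, unless integer matrices can be multiplied polynomially faster than by every algebraic algorithm. This exponent is attained. The main idea is that a short message cannot preserve a perturbation hidden in noise, so the compressor must fill in a missing Schur complement. For exact algebraic decoders we prove the same lower bound unconditionally, whenever a constant fraction of the entries is saved. We also prove lower bounds for full and diagonal cores in shared bases, allowing unlimited preprocessing of those bases.

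## 1 Introduction

Muon updates a weight matrix with the polar factor of its momentum (Jordan et al., 2024). In distributed training, EF21-Muon obtains its largest communication saving from rank-$r$ messages, at the price of a factorization on every worker at every step (Gruntkowska et al., 2026). AdaSC-Muon shares two bases among the workers, sends an $r\times r$ core or its diagonal, and refreshes the bases periodically (Anonymous, 2026). In its main experiment, communication falls by about a quarter while running time falls by about a half. This suggests that the arithmetic of compression matters as much as the message length.

Even with shared bases, each message is expanded by dense matrix products. Sparsification and scalar quantization have no such cost, since they run in nearly linear time. It is natural to ask whether low rank can be exploited as cheaply.

Existing hardness results do not answer this question, because a compressor is free to choose its format. It need not compute a factor, a basis or a singular value. A rank-$r$ matrix has about $2nr$ parameters, and a message may be far longer than this while remaining useful. The slack might allow a representation that is quick to expand. There is also a circularity in any reduction: to make the decoder output a product $AB$, it seems that one must first give $AB$ to the encoder.

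**Our approach.** We give the encoder a rank-$r$ block matrix in which the block $AB$ has been replaced by a guess. Gaussian noise and random rotations conceal which part of the input is the error of the guess. Accuracy forces the compressor to retain the low-rank part, and the message is too short to retain the noise. On average, its output is therefore a better guess. The rotations are themselves matrix products, but their cost becomes nearly linear when a large batch shares them. Our contributions are as follows.

- We reduce matrix multiplication to arbitrary lossy low-rank compression, at matching precision (Theorem 1). The compressor may be nonlinear, discontinuous and randomized.
- We determine the time exponent of low-rank compression at every polynomial rank, assuming that no algorithm beats the algebraic exponent of matrix multiplication (Corollary 1).
- We prove unconditionally that exact algebraic decoding is as expensive as matrix multiplication, even with an unbounded encoder (Theorem 2). Saving one percent of the entries has the same exponent as saving all the redundant ones.
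- We show that preprocessing shared bases does not lower the exponent for full cores at the proportional rank used by AdaSC-Muon. Even diagonal cores cannot be decoded in nearly linear time unless the corresponding matrix product can be computed that fast (Theorem 3).

## 2 Related Work and Preliminaries

### 2.1 Related Work

**Low-rank compression in optimization.** PowerSGD (Vogels et al., 2019), GaLore (Zhao et al., 2024) and Dion (Ahn et al., 2025b) use bases computed from gradients or momenta. TSR-Adam (Dang et al., 2026) and AdaSC-Muon communicate two-sided cores. Trion (Modoranu et al., 2025) and Dion2 (Ahn et al., 2025a) save arithmetic by selecting directions from a fixed dictionary, which gives up accuracy on general rank-$r$ matrices. Our results show that a concession of this kind is necessary.

**Approximation and recovery.** Randomized methods compute low-rank factors quickly (Halko et al., 2011; Clarkson & Woodruff, 2013), but expanding the factors requires a product. Sparse vectors can be sketched and recovered in nearly linear time (Indyk & Ružić, 2008). Lower bounds for low-rank approximation such as those of Zhang et al. (2026) count matrix-vector queries and leave computation free.

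**Hardness in linear algebra.** The determinant is as hard as matrix multiplication (Baur & Strassen, 1983). The closest precedent for our algebraic results is Bürgisser et al. (1991), who use differential methods to prove this for problems such as finding a kernel basis. Musco et al. (2018) give conditional lower bounds for accurate estimates of spectral sums. These problems prescribe an output that reveals something new about the input. A compressor only has to return its input.

**Borrowed tools.** Placing a product in a Schur complement is classical. Our iteration resembles singular value projection for matrix completion (Jain et al., 2010), and random rotation is common in sketching lower bounds (Li et al., 2014). The amortization uses a theorem of Lotti & Romani (1983). The algebraic proofs use the second-order truncation of Strassen (1973) and a direct-sum argument of Schönhage (1981).

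### 2.2 Preliminaries

**Matrix notation.** We write $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for singular values and $M_r$ for a rank-$r$ truncated SVD. The spectral and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$. A Haar matrix is a uniformly random orthogonal matrix. The notation $\widetilde O$ hides powers of $\log n$.

**Matrix multiplication.** Let $R(p,r,q)$ be the tensor rank of the $p\times r$ by $r\times q$ product $YZ$. It is the least number of products of a linear form in $Y$ with a linear form in $Z$ whose span contains every entry of $YZ$. Define $\omega(a)$ by $R(n,\lceil n^a\rceil,n)=n^{\omega(a)+o(1)}$.

We use the standard properties of this exponent (Lotti & Romani, 1983; Bürgisser et al., 1997). It also governs the total number of arithmetic operations, is the same over $\mathbb Q$, $\mathbb R$ and $\mathbb C$, and is unchanged by permuting the three dimensions. It is convex and nondecreasing, with $2\le\omega(a)\le2+a$ on $[0,1]$. A recent preprint gives $\omega(1)\le9/4$ (OpenAI, 2026). We write $\mathrm{MM}(n,\rho)$ for the time of a product with dimensions $n,n,\rho$, in any order, and entries of polylogarithmic length.

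**Lossy compressors.** The model is a randomized word RAM with $O(\log n)$-bit words. An encoder reads $M\in\mathbb R^{n\times n}$, rounded to a grid of width $n^{-O(1)}$, and produces $b$ bits. A decoder with the same random seed produces a matrix $\mathcal C(M)$ with $O(\log n)$-bit entries. Their combined running time is $\mathcal T\ge n^2$. The output is explicit, as it must be to update dense weights or an error-feedback state. For a protocol with several rounds, the message is its transcript.

**Algebraic decoders.** An algebraic decoder is a finite program that reads $k$ real numbers and a label from any finite set. It may load real constants, apply $+,-,\times,\div$, take square roots of positive numbers, and branch on signs. Its *cost* is the largest number of operations on a path, including loading constants and writing outputs. Its *nonlinear cost* counts only operations that are not affine in the computed values. The encoder is unrestricted.

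## 3 Matrix Multiplication from Low-Rank Compression

### 3.1 Algorithm Description

Let $r\le n/2$ and $p=n-r$. Given $A\in\mathbb R^{p\times r}$ and $B\in\mathbb R^{r\times p}$ of spectral norm at most one, consider the rank-$r$ matrix

$$L=\begin{pmatrix}I_r\\ tA\end{pmatrix}\begin{pmatrix}I_r& tB\end{pmatrix}=\begin{pmatrix}I_r&tB\\ tA&t^2AB\end{pmatrix}.\tag{1}$$

Three of its blocks are known. Algorithm 1 maintains an estimate $X$ with $\|X-AB\|_{\rm op}\le e$ and halves $e$ in every round. The accuracy parameters $\Lambda,\delta$ and the case (F) are defined in Section 3.2. Appendix A fixes $t$ and $K$.

> **Algorithm 1: Multiplication by compression**
>
> **Input:** a batch of pairs $(A,B)$, a compressor $\mathcal C$, a scale $t$, a repetition count $K$.
>
> Set $e\leftarrow1$, and $X\leftarrow0$ for every pair. While $\nu:=10^3t^2e\ge\delta/\Lambda$:
>
> 1. For $i=1,\dots,K$, draw Haar matrices $U,V$, a matrix $G$ with independent $N(0,\nu^2/n)$ entries, and a compressor seed. The whole batch shares these draws. For each pair, form
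> $$M=\begin{pmatrix}I_r&tB\\ tA&t^2X\end{pmatrix}+G,$$
> and let $F_i$ be the lower right $p\times p$ block of $U^\top\mathcal C(UMV^\top)V$.
> 2. For each pair, set $X\leftarrow (Kt^2)^{-1}\sum_iF_i$.
> 3. In case (F), remove the largest singular directions of $X-AB$ by Lemma 4, with $\tau=e/8$.
> 4. Set $e\leftarrow e/2$.
>
> **Output:** the matrices $X$.

### 3.2 Hardness Analysis

Fix $\Lambda\ge1$ and $n^{-O(1)}\le\delta\le1$. Let $c_0>0$ be a sufficiently small absolute constant.

**Assumption 1 (Short Messages).** $1\le b\le c_0n^2/\Lambda^2$.

**Assumption 2 (Rank-$r$ Accuracy).** *One of the following two bounds holds for all $M$ with $\|M\|_{\rm op}\le2$:*

$$\mathbb E\|\mathcal C(M)-M\|_{\rm op}^2\le(\Lambda\sigma_{r+1}(M)+\delta)^2,\tag{S}$$

$$\mathbb E\|\mathcal C(M)-M\|_{\rm F}^2\le\|M-M_r\|_{\rm F}^2+h\,(\Lambda\sigma_{r+1}(M)+\delta)^2.\tag{F}$$

*In (F), the parameter $h$ satisfies $\max\{r,b/n\}\le h\le n$.*

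A compressor whose Frobenius error matches that of the truncated SVD, up to rounding, satisfies (F) with $h=\max\{r,b/n\}$. One whose error is within a factor $\Lambda$ of it satisfies (F) with $h=n$.

**Theorem 1 (Multiplication by compression).** *For every $\eta>0$ there is $k_0$ such that the following holds for large $n$. Suppose Assumptions 1 and 2 hold. In case (S), put $\kappa=1$. In case (F), choose an integer $1\le\rho\le h$ and put $\kappa=h/\rho$.*

*Take a batch of at least $n^{k_0}$ pairs $(A,B)$ as in (1), with $O(\log n)$-bit entries. For each pair, with probability at least $2/3$, Algorithm 1 returns $X$ with*

$$\|X-AB\|_{\rm op}=O(\sqrt\kappa\,\delta).$$

*The time per pair is $\widetilde O(\kappa\Lambda^2)(\mathcal T+n^{2+\eta})$, plus $\widetilde O(\mathrm{MM}(n,\rho))$ in case (F).*

A single large product supplies such a batch, which gives the following consequence.

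**Corollary 1 (Time Exponent).** *Fix $a\in(0,1]$. Suppose a compressor satisfies Assumptions 1 and 2 for all large $n$, with $r=n^{a+o(1)}\le n/2$, $\Lambda=n^{o(1)}$ and $\delta=n^{-3}$. Suppose that, for some $c>0$,*

$$\mathcal T=O(n^{\omega(a)-c})\ \text{ in case (S)},\qquad (h/r)\,\mathcal T=O(n^{\omega(a)-c})\ \text{ in case (F)}.$$

*Then, for some $c'>0$, a randomized algorithm multiplies $N\times N^a$ by $N^a\times N$ integer matrices with $O(\log N)$-bit entries exactly, in time $O(N^{\omega(a)-c'})$.*

*Conversely, for $r\le n/\operatorname{polylog}n$, there is a compressor satisfying both (S) and (F) with $\delta=n^{-3}$, $\Lambda=O(1)$, $b=\widetilde O(nr)$, $h=\widetilde O(r)$ and $\mathcal T=\widetilde O(\mathrm{MM}(n,r))$.*

**Discussion.** Unless a general algorithm beats every algebraic one by a polynomial factor, the time exponent of rank-$n^a$ compression is $\omega(a)$. Under (S), lengthening the message from $\widetilde O(nr)$ to $c_0n^2/\Lambda^2$ bits does not lower it. Under (F), the bound is tight when $h=rn^{o(1)}$. This covers every substitute for the truncated SVD with the same accuracy and comparable length. At $r=n^{1-o(1)}$, it covers every $n^{o(1)}$-factor Frobenius approximation that satisfies Assumption 1.

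Theorem 1 also applies at low precision. For a small constant $\delta$, a compressor satisfying (S) computes products to relative precision $O(\delta)$. Some accuracy assumption is essential, because Frobenius contractivity alone is achieved by sparsifiers in linear time.

**Proof sketch.** Averaging over the rotations turns the compressor into a spectral map, so its mean output has the singular vectors of $M$. Accuracy controls the first $r$ coefficients. Their errors reach the unknown block only through a factor $O(t^2)$, and this block of $M_r$ equals $t^2AB+O(t\nu)$.

The remaining coefficients $\varphi_i$ could reproduce the error of the old guess. Since the decoder has only $2^b$ outputs, concentration on the orthogonal group gives $\sum_{i>r}|\varphi_i|=O(\Lambda\nu\sqrt b)$. The noise spreads out the corresponding singular vectors, so that each has mean squared overlap $O(1/n)$ with any fixed direction. Their total contribution to the mean has spectral norm $O(\Lambda\nu\sqrt b/n)$, which Assumption 1 makes small. Repetition removes the fluctuations. Appendix A gives the full proof.

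### 3.3 Decoding Complexity

For exact schemes, the decoder alone carries the cost, and no complexity hypothesis is needed. In this section $1\le r<n\le m$.

**Theorem 2 (Exact decoding).** *Suppose the outputs of an algebraic decoder with $k<mn$ real inputs include a set of positive measure in the manifold of rank-$r$ matrices in $\mathbb R^{m\times n}$. Then its nonlinear cost is at least*

$$\frac{mn-k}{(m-r)(n-r)}\cdot\frac{R(m-r,r,n-r)}{2(1+\ln mn)}.$$

For $m=n$, $r=n^a\le0.9n$ and any constant fractional saving, this is $\Omega(n^{\omega(a)}/\log n)$. The exponent is attained by sending the first $r$ rows and columns and decoding the last block as $M_{21}M_{11}^{-1}M_{12}$. The theorem covers exact matrix completion and exact recovery from linear measurements. Fixing the seed extends it to randomized schemes.

Shared bases change the problem. The possible matrices now form a linear space, and the decoder can be tailored to that space once and reused. We allow this preprocessing for free.

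**Theorem 3 (Decoding with shared bases).** *Suppose that for every $(Q_L,Q_R)$ in a set of positive measure in $\mathbb R^{m\times r}\times\mathbb R^{n\times r}$ there is an algebraic decoder with $k$ real inputs and cost at most $\ell$. The decoder may depend arbitrarily on $(Q_L,Q_R)$.*

*(i) If $k<mr$ and each decoder outputs $Q_LCQ_R^\top$ for a set of $C\in\mathbb R^{r\times r}$ of positive measure, then*

$$\ell\ge\frac{mr-k}{(m-r)r}\cdot\frac{R(m-r,r,r)}{2(1+\ln mr)}.$$

*(ii) Let $m=n$, $r=n^a$ and $k\le(1-\phi)n^2$ with $\phi>0$. If each decoder outputs $Q_L\operatorname{Diag}(d)Q_R^\top$ for a set of $d\in\mathbb R^r$ of positive measure, then*

$$\ell=\Omega\big(\phi\,n^{1+\omega(a)/2}/\sqrt{\log n}\big).$$

The two parts correspond to the full and diagonal options of AdaSC-Muon, without quantization. At its setting $r=0.9n$ and $k=r^2$, part (i) gives $\Omega(n^{\omega(1)}/\log n)$ operations per step, however long the bases are kept. Part (ii) rules out cost $n^{2+o(1)}$ unless $\omega(a)=2$. Coordinate and cosine bases escape the theorem because they form a set of measure zero. Appendix C proves both theorems.

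## 4 Conclusion

The matrix products in low-rank gradient compression are inherent to the task. Any accurate compressor with short messages can be made to multiply matrices, and exact decoders remain expensive after their bases have been preprocessed.

The results concern asymptotic cost, so they leave room for the constant-factor savings that basis reuse achieves in practice. We do not know whether the factor $h/r$ in Corollary 1 can be removed, or whether the exponent in Theorem 3(ii) is tight. Lossy compressors that are accurate only near a stored subspace are also not covered.

## Appendix

## A Proof of Theorem 1

Define

$$\|W\|_\diamond=\|W\|_{\rm op}\ \text{ in case (S)},\qquad \|W\|_\diamond=\|W\|_{\rm F}/\sqrt\rho\ \text{ in case (F)}.$$

Let $t$ be a power of two with $c_1/4\le t^2\sqrt\kappa\Lambda\le c_1$, and let $K=\lceil\kappa\Lambda^2\log^3n\rceil$. The small absolute constants $c_0,c_1$ are chosen at the end. The implied constants in Lemmas 1–3 and in (A.3)–(A.6) do not depend on them.

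**Standard facts.** We use the following.

1. With the Frobenius metric, each component of $O(p)$ has Ricci curvature $(p-2)/4$. On a compact connected manifold, a probability density $e^{\Psi}$ with $\mathrm{Ric}-\nabla^2\Psi\succeq\lambda>0$ satisfies $\operatorname{Var}f\le1/\lambda$ and $\Pr(|f-\mathbb Ef|>s)\le2e^{-\lambda s^2/2}$ for every 1-Lipschitz $f$ (Bakry & Émery, 1985; Anderson et al., 2010, Section 4.4 and Appendix F).
2. Independent centered random matrices of order at most $n$ satisfy $\mathbb E\|\sum_iW_i\|_\diamond^2\le O(\log n)\sum_i\mathbb E\|W_i\|_\diamond^2$. For the spectral norm, this is symmetrization followed by the matrix Khintchine inequality (Tropp, 2016).
3. The Gaussian matrix in Algorithm 1 satisfies $\Pr(\|G\|_{\rm op}>3\nu)\le e^{-n/2}$.
4. For every $\eta>0$ and every sufficiently large integer $k$, an $n\times n$ matrix can be multiplied by an $n\times n^{k+1}$ matrix in $O(n^{k+2+\eta})$ operations (Lotti & Romani, 1983).

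### The rotated compressor

**Lemma 1.** *Let $\Sigma=\operatorname{Diag}(\sigma_i)$ with $2\ge\sigma_1\ge\dots\ge\sigma_n\ge0$, and put $\gamma=\Lambda\sigma_{r+1}+\delta$. For independent Haar matrices $U,V$, let*

$$H=U^\top\mathcal C(U\Sigma V^\top)V-\Sigma_r.$$

*Then $\mathbb E\|H\|_\diamond^2=O(\kappa\gamma^2)$. Moreover, $\mathbb EH=\operatorname{Diag}(\varphi)$ for a vector $\varphi=\varphi(\Sigma)$ with $\sum_{i>r}|\varphi_i|=O(\gamma\sqrt b)$.*

*Proof.* Put $\zeta^2=\mathbb E\|H\|_{\rm F}^2$, which is finite. We first show that every diagonal $D$ supported on the last $p$ coordinates satisfies

$$|\mathbb E\langle H,D\rangle|\le O\big(\sqrt{b/n}\big)\,\zeta\,\|D\|_{\rm op}.\tag{A.1}$$

Condition on the seed, on $V$, and on the first $r$ columns of $U$. The other columns of $U$ are $U_\perp O$, where $U_\perp$ is fixed and $O$ is Haar in $O(p)$. The matrix $UHV^\top=\mathcal C(U\Sigma V^\top)-U\Sigma_rV^\top$ belongs to a fixed set $\mathcal W$ of size at most $2^b$.

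For each $W\in\mathcal W$, the function $O\mapsto\langle W,UDV^\top\rangle$ is linear. It has mean zero on each component of $O(p)$ and is $\|W\|_{\rm F}\|D\|_{\rm op}$-Lipschitz. Fact 1 and a union bound give

$$\mathbb E\max_{W\in\mathcal W\setminus\{0\}}\frac{\langle W,UDV^\top\rangle^2}{\|W\|_{\rm F}^2}=O(b/n)\,\|D\|_{\rm op}^2.$$

The Cauchy–Schwarz inequality now yields (A.1).

In case (S), $\mathbb E\|H\|_{\rm op}^2\le(\gamma+\sigma_{r+1})^2\le4\gamma^2$. In case (F), expand $\|H-(\Sigma-\Sigma_r)\|_{\rm F}^2$ and apply (A.1):

$$\zeta^2\le h\gamma^2+2\,\mathbb E\langle H,\Sigma-\Sigma_r\rangle\le h\gamma^2+O(\sqrt h\,\gamma)\,\zeta.$$

Hence $\zeta=O(\sqrt h\,\gamma)$. This proves the first claim, and $\zeta=O(\sqrt n\,\gamma)$ in both cases.

For a diagonal sign matrix $S$, replacing $(U,V)$ by $(US,VS)$ preserves their law and the input of the compressor. It replaces $H$ by $SHS$, so $\mathbb EH$ is diagonal. Taking $D_{ii}=\operatorname{sign}\varphi_i$ for $i>r$ in (A.1) proves the last claim. ∎

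### Geometry of a query

Fix a pair $(A,B)$ and an estimate with $\|X-AB\|_{\rm op}\le e\le1$. The query is

$$M=L+Z+G,\qquad Z=0\oplus t^2(X-AB),\qquad \|Z\|_{\rm op}\le\nu/1000.$$

Its singular values are almost surely distinct and positive. Write $M=U_M\Sigma V_M^\top$, with the sign of each singular pair $(u_i,v_i)$ chosen uniformly. Let $U_1,V_1$ consist of the first $r$ columns, and let $P_L,P_R$ project onto their orthogonal complements. Let $\Pi$ project onto the last $p$ coordinates. We identify $\Pi W\Pi$ with the lower right block of $W$.

**Lemma 2.** *There is an event $\mathcal E$, determined by $(\Sigma,U_1,V_1)$ and of probability at least $1-e^{-n/2}$, on which*

$$\begin{gathered}\|M\|_{\rm op}\le2,\qquad\sigma_{r+1}(M)\le4\nu,\qquad\|\Pi U_1\|_{\rm op},\ \|\Pi V_1\|_{\rm op}\le2t,\\ \|P_L(L+Z)P_R\|_{\rm op}\le\nu/500,\qquad\|\Pi(M_r-L)\Pi\|_{\rm op}\le17t\nu.\end{gathered}\tag{A.2}$$

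*Proof.* Define $\mathcal E$ by (A.2). By Fact 3, it suffices to verify (A.2) when $\|G\|_{\rm op}\le3\nu$. Then $W=Z+G$ has spectral norm at most $4\nu$. Recall that $\nu\le10^3t^2$ and that $t\le\sqrt{c_1}$ is small.

The nonzero singular values of $L$ lie in $[1,1+t^2]$. Weyl's inequality gives the first two bounds and $\sigma_r(M)\ge1-4\nu$. Consequently,

$$\|\Pi U_1\|_{\rm op}\le\frac{\|\Pi M\|_{\rm op}}{\sigma_r(M)}\le\frac{t\sqrt{1+t^2}+4\nu}{1-4\nu}\le2t,$$

and the same holds for $V_1$.

Both $P_LL$ and $LP_R$ have spectral norm at most $\sigma_{r+1}(M)+\|W\|_{\rm op}\le8\nu$. Since $L=LL^+L$ and $\|L^+\|_{\rm op}\le1$, we get $\|P_LLP_R\|_{\rm op}\le64\nu^2\le\nu/1000$. This gives the bound on $P_L(L+Z)P_R$.

Finally, $M_r-L=W-P_LWP_R-P_LLP_R$. We have $\|\Pi-\Pi P_L\|_{\rm op}\le2t$ and $\|\Pi-P_R\Pi\|_{\rm op}\le2t$. The last norm in (A.2) is therefore at most $4t\cdot4\nu+64\nu^2\le17t\nu$. ∎

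**Lemma 3.** *On $\mathcal E$, for every $i>r$ and every fixed unit vector $x$,*

$$\mathbb E[\langle x,u_i\rangle^2\mid\Sigma,U_1,V_1]\le10/n,$$

*and the same bound holds for $v_i$.*

*Proof.* For a centered Gaussian matrix, $U_M$ and $V_M$ are independent Haar matrices, independent of $\Sigma$. Adding the mean $L+Z$ multiplies the density by a constant times $\exp(n\langle M,L+Z\rangle/\nu^2)$.

Condition on $(\Sigma,U_1,V_1)$, and write the remaining columns as $U_\perp O_1$ and $V_\perp O_2$. Then $(O_1,O_2)$ has density proportional to $e^\Psi$ on $O(p)\times O(p)$, where

$$\Psi=\frac n{\nu^2}\operatorname{tr}(\Sigma'O_1^\top Z'O_2),\qquad \Sigma'=\operatorname{Diag}(\sigma_{r+1},\dots,\sigma_n),\qquad Z'=U_\perp^\top(L+Z)V_\perp.$$

Geodesics have the form $s\mapsto(O_1e^{sS_1},O_2e^{sS_2})$ with $S_1,S_2$ skew-symmetric. Along such a geodesic, (A.2) gives

$$|\Psi''|\le\frac n{\nu^2}\|\Sigma'\|_{\rm op}\|Z'\|_{\rm op}(\|S_1\|_{\rm F}+\|S_2\|_{\rm F})^2\le0.016\,n\,(\|S_1\|_{\rm F}^2+\|S_2\|_{\rm F}^2).$$

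Since $p\ge n/2$, Fact 1 applies on each connected component with $\lambda=(p-2)/4-0.016n\ge n/10$ for large $n$.

The function $\langle x,u_i\rangle$ is 1-Lipschitz. Negate the singular pair $i$ and one other pair of index greater than $r$. This preserves $\Psi$ and the component, and it negates the function. Its mean on each component is therefore zero, and the variance bound proves the claim. ∎

### One round

Given the SVD of $M$, the matrices $UU_M$ and $VV_M$ are independent and Haar. Hence

$$U^\top\mathcal C(UMV^\top)V=M_r+U_MHV_M^\top,$$

where $H$ has the conditional law of Lemma 1. On $\mathcal E$, the loop condition $\delta\le\Lambda\nu$ gives $\gamma\le5\Lambda\nu$.

Put $J=\mathbf 1_{\mathcal E}\,\Pi U_MHV_M^\top\Pi$. By Lemma 2, the block $F$ returned by the query satisfies

$$\|F-t^2AB-J\|_{\rm op}\le17t\nu\quad\text{on }\mathcal E.\tag{A.3}$$

By Lemma 1, $\mathbb EJ=J_{\rm top}+J_{\rm tail}$, where

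$$J_{\rm top}=\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{i\le r}\varphi_i\,\Pi u_iv_i^\top\Pi\Big],\qquad J_{\rm tail}=\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{i>r}\varphi_i\,\Pi u_iv_i^\top\Pi\Big].$$

Jensen's inequality gives $\|\operatorname{Diag}\varphi\|_\diamond=O(\sqrt\kappa\Lambda\nu)$ on $\mathcal E$. Together with (A.2), this yields

$$\|J_{\rm top}\|_\diamond=O(t^2\sqrt\kappa\Lambda\nu)=O(c_1\nu).\tag{A.4}$$

Both $\mathbf 1_{\mathcal E}$ and $\varphi$ are determined by $(\Sigma,U_1,V_1)$. For unit vectors $x,y$, Lemma 3 and the conditional Cauchy–Schwarz inequality therefore give

$$|x^\top J_{\rm tail}\,y|\le\frac{10}n\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{i>r}|\varphi_i|\Big]=O\Big(\frac{\Lambda\nu\sqrt b}n\Big)=O(\sqrt{c_0}\,\nu).\tag{A.5}$$

The $K$ queries of a round produce independent copies $J_1,\dots,J_K$. By Lemma 1 and Fact 2,

$$\mathbb E\Big\|\frac1K\sum_iJ_i-\mathbb EJ\Big\|_\diamond^2=O\Big(\frac{\kappa\Lambda^2\nu^2\log n}K\Big)=O\Big(\frac{\nu^2}{\log^2n}\Big).\tag{A.6}$$

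All $K$ queries satisfy $\mathcal E$ except with probability $Ke^{-n/2}$, and $K$ is polynomial in $n$. Recall that $\nu/t^2=10^3e$. Choose $c_0,c_1$ small, combine (A.3)–(A.5), and apply Markov's inequality to (A.6). With probability $1-O(\log^{-2}n)$, the average in step 2 satisfies

$$X-AB=W_1+W_2,\qquad\|W_1\|_{\rm op}\le e/20,\qquad\|W_2\|_\diamond\le e/20.$$

In case (S), the new error is at most $e/10$. In case (F), we obtain $\sigma_{\rho+1}(X-AB)\le e/10$. The following version of subspace iteration (Halko et al., 2011) removes the remaining directions.

**Lemma 4.** *Let $W$ be square of order at most $n$, with $O(\log n)$-bit entries. Let $\tau\ge n^{-O(1)}$ be a power of two with $\sigma_{\rho+1}(W)\le\tau$. Let $\Omega$ be a finely rounded Gaussian matrix with $2\rho$ columns, and set*

$$Y=(WW^\top/\tau^2)^j\,\Omega,\qquad P=Y(I+Y^\top Y)^{-1}Y^\top.$$

*For a suitable $j=O(\log n)$, we have $\|W-PW\|_{\rm op}\le3\tau$ with probability at least $1-n^{-10}$. The matrix $PW$ can be computed to inverse-polynomial accuracy in time $\widetilde O(\mathrm{MM}(n,\rho))$, also when $W$ is given as $X-AB$.*

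*Proof.* Let $\Omega_1$ be the component of $\Omega$ in the span of the left singular vectors with singular values above $\tau$. This span has dimension at most $\rho$. With the stated probability, $\|\Omega\|_{\rm op}\le n^{O(1)}$ and $\Omega_1$ has a right inverse $\Omega_1^+$ of norm $n^{O(1)}$ on this span.

Let $x$ be a unit vector in the span of the left singular vectors with singular values at least $2\tau$. Put $z=\Omega_1^+(WW^\top/\tau^2)^{-j}x$. Then $\|z\|\le4^{-j}n^{O(1)}$ and $\|x-Yz\|\le\|\Omega\|_{\rm op}\|z\|$. Since $I-P=(I+YY^\top)^{-1}$,

$$\|(I-P)x\|^2\le x^\top(I+YY^\top)^{-1}x\le\|x-Yz\|^2+\|z\|^2\le16^{-j}n^{O(1)}.$$

These singular directions contribute at most $\tau$ to $\|(I-P)W\|_{\rm op}$ when $j$ is large enough. The others contribute at most $2\tau$.

Computing $Y$ exactly takes $O(\log n)$ products with $2\rho$ columns and $O(\log^2n)$-bit entries. The condition number of $I+Y^\top Y$ is $2^{O(\log^2n)}$. Newton's iteration inverts it to the required accuracy with polylogarithmically many products and bits. ∎

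In step 3 we apply the lemma to $W=X-AB$ and replace $X$ by $X-PW$. The new error is at most $3e/8$. In both cases the error is below $e/2$, with room for rounding.

There are $O(\log n)$ rounds, so all succeed with probability $1-o(1)$. At termination, $e<\delta/(10^3\Lambda t^2)=O(\sqrt\kappa\,\delta)$. The argument concerns one pair at a time, so sharing randomness across the batch is harmless.

### Precision and running time

Store $X$ on an inverse-polynomial grid, and approximate $U,V,G$ finely enough to compute $UMV^\top$ to entrywise error $n^{-C}$. Conditional on $U,V$, each entry of the exact query is Gaussian with standard deviation $\nu/\sqrt n\ge n^{-O(1)}$. The encoder's grid also has width $n^{-O(1)}$.

For a large constant $C$, with probability $1-o(1)$, no entry of any query for the given pair lies within $n^{-C}$ of a rounding boundary. The encoder then receives exactly the inputs analyzed above. The other rounding errors fit within the slack.

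The rotations are sampled by Gram–Schmidt in polynomial time, which is negligible per pair when $k_0$ is large. Concatenate the matrices of the batch in groups of $n^{k_0}$. By Fact 4, each left or right rotation costs $\widetilde O(n^{2+\eta})$ per matrix. Each pair uses $O(K\log n)$ queries and, in case (F), $O(\log n)$ applications of Lemma 4. This proves Theorem 1. ∎

## B Proof of Corollary 1

**Batches of exact products.** We may assume $c<a$. Since $\mathcal T\ge n^2$, the hypothesis implies $\omega(a)>2=\omega(0)$. By convexity, $\omega(a-c/2)<\omega(a)$. In case (F), choose $\rho=\lceil rn^{-c/2}\rceil$. For small $\eta$, the time per pair in Theorem 1 is then $O(n^{\beta})$ in both cases, for some $2\le\beta<\omega(a)$.

If $A,B$ have entries in $\{0,1\}$, apply the theorem to $A/n$ and $B/n$. After rescaling, every entry has error $O(n^2\sqrt\kappa\,\delta)=O(n^{-1/2})$, so rounding recovers $AB$. Taking a majority over $O(\log n)$ runs reduces the failure probability to any inverse polynomial. A product of integer matrices with $O(\log n)$-bit entries splits into $O(\log^2n)$ such binary products.

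**A single product.** Put $q=n^{k_0}$ and $N=pq$. Other values of $N$ are handled by padding. Partition the two factors into blocks of sizes $p\times r$ and $r\times p$. The block product has dimensions $q,\ q^{a+o(1)},\ q$.

For any $\eta'>0$, a recursive bilinear algorithm over $\mathbb Q$ computes it with $O(q^{\omega(a)+\eta'})$ linear operations on blocks and block products. After clearing denominators, all entries have $O(\log n)$ bits. The operands of the block products are linear combinations of input blocks, so these products form a single batch, which we pad if necessary. The total time is

$$\widetilde O\big(q^{\omega(a)+\eta'}n^\beta\big)=\widetilde O\big(N^{\omega(a)}\,n^{k_0\eta'+\beta-\omega(a)}\big).$$

Choosing $\eta'<(\omega(a)-\beta)/k_0$ proves the first assertion.

**The matching compressor.** Apply Lemma 4 to $M$, with $\rho=r$, for every dyadic $\tau\in[\delta/100,4]$. Estimate the spectral norm of each residual within a factor two by the power method, and keep the best. Send $Y$ and $(I+Y^\top Y)^{-1}Y^\top M$ with polylogarithmic precision.

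Except with probability $\widetilde O(n^{-10})$, the spectral error is at most $12\sigma_{r+1}(M)+\delta/2$. It is always $O(1)$, because $0\preceq P\preceq I$. This gives (S). Moreover, $\sigma_i((I-P)M)\le\sigma_i(M)$, so

$$\|(I-P)M\|_{\rm F}^2\le r\|(I-P)M\|_{\rm op}^2+\|M-M_r\|_{\rm F}^2.$$

With sufficiently fine rounding, this gives (F). ∎

## C Decoding Complexity Analysis

We use three standard properties of semialgebraic sets (van den Dries, 1998, Chapters 3, 6 and 7). Such a set of positive measure has nonempty interior. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on an open set is $C^2$ on a dense open subset.

For a function $w(Y,Z)$, let $w_{YZ}$ denote its mixed second derivative at the origin, viewed as a bilinear map.

**Lemma 5.** *Let $D$ be a branch-free program with $\ell$ nonlinear operations, evaluated on a $C^2$ input $z(Y,Z)$. Then*

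$$(D\circ z)_{YZ}=D'(z(0,0))\,z_{YZ}+\beta,$$

*where the bilinear map $\beta$ has tensor rank at most $2\ell$.*

*Proof.* At an operation $w=g(u,v)$, the chain rule gives

$$w_{YZ}=g_uu_{YZ}+g_vv_{YZ}+(u_Y,v_Y)\,\nabla^2g\,(u_Z,v_Z)^\top.$$

The last term vanishes for an affine operation. Otherwise it is a sum of two products of a linear form in $Y$ with a linear form in $Z$. Unrolling the recursion proves the claim. ∎

**Lemma 6.** *Consider $j$ independent products $Y_iZ_i$ of dimensions $p,r,q$, with $s=jpq$ output entries in total. Suppose a space $\mathcal W$ of linear functionals of the outputs, of dimension at least $\phi s>0$, can be computed with tensor rank $g$. Then all outputs can be computed with tensor rank at most $g(1+\ln s)/\phi$.*

*Proof.* Apply independent Haar rotations on the left and right of each output matrix, and permute the $j$ products uniformly. The resulting translate $\mathcal W'$ also has tensor rank at most $g$, by a linear change of the inputs. Its orthogonal projector satisfies $\mathbb EP_{\mathcal W'}=(\dim\mathcal W/s)I$.

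For any subspace $\mathcal V$,

$$\dim(\mathcal V+\mathcal W')-\dim\mathcal V=\operatorname{rank}(P_{\mathcal V^\perp}P_{\mathcal W'})\ge\operatorname{tr}(P_{\mathcal V^\perp}P_{\mathcal W'}).$$

Hence some translate reduces the codimension of $\mathcal V$ to at most $1-\phi$ times its value. After $\lfloor\ln s/\phi\rfloor+1$ translates, the codimension is below one. ∎

**Proof of Theorem 2.** The decoder has finitely many paths. One of them is a branch-free program $D$ whose image contains a relatively open set of rank-$r$ matrices. On a smaller open set, select a $C^2$ message $x(M)$ with $D(x(M))=M$.

Write a point of this set as $P(I_r\oplus0)Q$, with $P,Q$ invertible, and put

$$M(Y,Z)=P\begin{pmatrix}I_r&Z\\ Y&YZ\end{pmatrix}Q,\qquad\iota(W)=P(0\oplus W)Q.$$

The mixed derivative of $M(Y,Z)$ is $\iota(YZ)$. Let $\mathcal K$ be the range of $D'$ at the base message, so that $\dim\mathcal K\le k$. By Lemma 5, the bilinear map $\iota(YZ)\bmod\mathcal K$ has tensor rank at most twice the nonlinear cost.

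Differentiating $D(x(M))=M$ shows that $\mathcal K$ contains the tangent space of the rank-$r$ manifold. The range of $\iota$ is a complement of that tangent space. The map $W\mapsto\iota(W)\bmod\mathcal K$ is therefore onto a space of dimension at least $mn-k$. Lemma 6, with $j=1$ and $\phi=(mn-k)/((m-r)(n-r))$, completes the proof. ∎

**Proof of Theorem 3.** Regard the constants on a path as additional inputs $\theta\in\mathbb R^\ell$. There are then only finitely many branch-free programs $D(\theta,x)$ of cost at most $\ell$.

For a fixed program, consider the condition that $D(\theta,\cdot)$ outputs $Q_LCQ_R^\top$ for all cores $C$ in some open set. In part (ii), the cores range over diagonal matrices. This condition is semialgebraic in $(Q_L,Q_R,\theta)$. For one of the programs, it can be met on an open set of bases.

Select $\theta(Q_L,Q_R)$ semialgebraically. By Fubini's theorem, the triples $(Q_L,Q_R,C)$ that can be decoded with these constants have positive measure. After selecting messages and passing to a smaller open set, we obtain $C^2$ maps with

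$$D\big(\theta(Q_L,Q_R),\,x(Q_L,Q_R,C)\big)=Q_LCQ_R^\top.\tag{C.1}$$

Fix a base point $(Q_L^0,Q_R^0,C^0)$ in this set at which both bases have full rank.

*Full cores.* Let the columns of $Q_\perp$ span a complement of the range of $Q_L^0$. Substitute

$$Q_L=Q_L^0+Q_\perp Y,\qquad Q_R=Q_R^0,\qquad C=C^0+Z.$$

The right side of (C.1) has mixed derivative $Q_\perp YZ(Q_R^0)^\top$. The constants do not depend on the core, so $\theta_{YZ}=0$. Let $\mathcal K$ be the range of $\partial_xD$ at the base point, which has dimension at most $k$. By Lemma 5, the map $Q_\perp YZ(Q_R^0)^\top\bmod\mathcal K$ has tensor rank at most $2\ell$.

The space $\{X(Q_R^0)^\top:X\in\mathbb R^{m\times r}\}$ has dimension at least $mr-k$ modulo $\mathcal K$. Differentiating (C.1) in $C$ shows that $\mathcal K$ contains every $Q_L^0C(Q_R^0)^\top$. We have therefore computed at least $mr-k$ independent functionals of $YZ$. Lemma 6 proves (i).

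*Diagonal cores.* Writing the output forces $\ell\ge n^2$. Put

$$j=\lceil4\ell/(\phi n^2)\rceil\le5\ell/(\phi n^2).$$

If $j>r$, then $\ell\ge\phi n^{2+a}/5$, which implies the claim. Otherwise, choose disjoint sets $I_1,\dots,I_j\subseteq[r]$ of size $r'=\lfloor r/j\rfloor\ge r/(2j)$. For small $\epsilon>0$, all the cores $C^i=C^0+\epsilon\operatorname{Diag}(\mathbf 1_{I_i})$ lie in the domain of (C.1).

Run $j+1$ copies of the decoder with common constants, on the messages $x_0,\dots,x_j$ for these cores. Output

$$\Big(\frac{D(\theta,x_i)-D(\theta,x_0)}\epsilon\Big)_{i=1}^j=\big((Q_L)_{I_i}(Q_R)_{I_i}^\top\big)_{i=1}^j,$$

where the subscripts on the right select columns. This program has at most $2j\ell$ nonlinear operations. Its number of inputs is at most

$$\ell+(j+1)k\le2\ell+(1-\phi)jn^2\le(1-\phi/2)jn^2.$$

Substitute $Q_L=Q_L^0+Y$ and $Q_R=Q_R^0+Z^\top$. The mixed derivative consists of $j$ independent products of dimensions $n,r',n$. By Lemma 5, it has tensor rank at most $4j\ell$ modulo a subspace of dimension at most $(1-\phi/2)jn^2$. By Lemma 6, the $j$ products have joint tensor rank at most $jg$, for an integer $g=O(\ell\log n/\phi)$.

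Applied to block matrices, this algorithm reduces $j$ products to $g$ groups of $j$ smaller products. Recursion, as in Schönhage (1981), gives $R(n^s,(r')^s,n^s)\le jg^s$ for every $s$. Splitting the inner dimension then gives $R(n^s,r^s,n^s)\le(2j)^sjg^s$. Taking $s$-th roots and letting $s\to\infty$, we obtain

$$n^{\omega(a)}\le2jg=O\Big(\frac{\ell^2\log n}{\phi^2n^2}\Big).$$

Solving for $\ell$ proves (ii). ∎
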